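\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\AA{\mathcal{A}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\II{\mathcal{I}}
\def\NN{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Conservative Contextual Linear Bandits\\ with a Baseline that Learns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company will more readily adopt a new learning algorithm if it is guaranteed to keep most of the revenue of the system being replaced. The theory of conservative bandits treats that system as a fixed policy. A production system, however, usually learns, and taking traffic away from it changes its later decisions. We study contextual linear bandits in which the baseline is an arbitrary learning algorithm, and the agent must earn, at all times, a $(1-\alpha)$ fraction of what the baseline {\em would have earned on its own}. Let $d$ be the dimension and $\epsilon=\alpha r_l$, where $r_l$ is a lower-bound on the baseline's mean reward. For arbitrary context sequences and Gaussian noise, we give an algorithm that treats the baseline as a black box, meets this constraint in expectation, and has regret $\widetilde O(d\sqrt T+d^{9/4}/\epsilon)$. We prove that the exponent $9/4$ is optimal. We also show that, up to logarithms, the optimal additive term is {\bf 1)} $d^2/\epsilon$ for i.i.d.\ contexts, {\bf 2)} $d^2/\epsilon^2$ for arbitrary sub-Gaussian noise, and {\bf 3)} $d^{9/4}/(\epsilon\sqrt\delta)$ if the constraint must hold with probability $1-\delta$, for $d^{-1/2}\le\delta\le1/20$.
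\end{abstract}

\section{Introduction}

Exploration costs revenue, and this cost is a common reason for not deploying a bandit algorithm. Conservative bandits address the concern with a contract: at every round, the cumulative reward must be at least a $(1-\alpha)$ fraction of that of a baseline. Wu et al.~\cite{wu} introduced the contract for multi-armed bandits. Kazerouni et al.~\cite{kaz} brought it to contextual linear bandits, where the baseline represents the company's current strategy and shares the traffic with the new algorithm. Their algorithm, CLUCB, adds $\widetilde O\big(d^2\Delta_h/(\epsilon(\epsilon+\Delta_l))\big)$ to the regret of linear UCB (LUCB). Here $\epsilon=\alpha r_l$, and $[\Delta_l,\Delta_h]$ is the range of the baseline's gap. We call such an additive term the {\em price} of safety. When the gap is unrestricted, their bound on the price is $\widetilde O(d^2/\epsilon^2)$.

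Later work improved the exploration rule~\cite{gar}, proved matching lower-bounds for a constant gap~\cite{yang}, allowed non-linear rewards~\cite{deb}, and sharpened the safety test for uncertain baseline rewards~\cite{cheng}. A related line of research asks for small regret against one distinguished arm or distribution~\cite{lat,hu}. In all of these works, the benchmark is the reward of the actions that the baseline recommends during the deployment.

This is the right benchmark if the baseline is frozen. Suppose instead that the company retrains a greedy recommender, or runs Thompson sampling with a tuned prior. Each diverted round then deprives the baseline of an observation, and its recommendations may get worse. An algorithm can honor the contract against this weakened baseline while earning much less than the company would have earned by changing nothing. The manager cares about the latter amount, which is never observed. Agarwal et al.~\cite{corral} identified this starvation problem when combining bandit algorithms. They proved a general impossibility result, and then competed with the regret {\em bounds} of algorithms that satisfy a stability condition. We instead want to keep the {\em actual} reward of an arbitrary algorithm, up to the factor $1-\alpha$, on every instance and at every time.

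In this paper, we determine the price of this stronger contract, which to our knowledge has not been studied. Section~\ref{sec:form} formulates it, both in expectation and with high probability. Section~\ref{sec:alg} presents {\em shadow LUCB} (SLUCB). It diverts a small random share of the rounds, hides the diversion from the baseline with synthetic rewards, and takes over at a random time. Its price is linear in $1/\epsilon$. Section~\ref{sec:other} treats other models of contexts and noise, and Section~\ref{sec:lower} gives matching lower-bounds. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Contexts & Noise & Constraint & Optimal price\\ \hline
i.i.d. & sub-Gaussian & in expectation & $d^2/\epsilon$\\
arbitrary & Gaussian & in expectation & $d^{9/4}/\epsilon$\\
arbitrary & Gaussian & with probability $1-\delta$ & $d^{9/4}/(\epsilon\sqrt\delta)$\\
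arbitrary & sub-Gaussian & either & $d^2/\epsilon^2$\\ \hline
\end{tabular}
\caption{The price of safety against a learning baseline, up to logarithms, for large $d$, $r_l\le 1/8$ and small $\alpha\le d^{-1/2}$. The third row assumes $d^{-1/2}\le\delta\le1/20$.}
\label{tab}
\end{table}

Several ingredients come from other areas. Hiding generated data among real data is the idea of sample amplification, where $n$ i.i.d.\ Gaussian vectors can be extended by about $n/\sqrt d$ more~\cite{amp1,amp2}. We need an online version for adaptive designs, and prove it with a moment calculation of the kind used for subsampling in differential privacy~\cite{abadi}. The random takeover is in the spirit of randomized ski rental~\cite{karlin}. The lower-bounds use soft covering~\cite{hv} and threshold decoding of random codes (see~\cite{ppv}).

\section{Problem Formulation}\label{sec:form}

We first fix the bandit model and then define safety with respect to a learning baseline.

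\subsection{Linear Bandit}

At round $t$, a context $x_t$ is revealed. It specifies a set of actions $\AA_t$ with a compact set of features $\phi^t_a\in\R^d$, and it may carry other side information. The agent plays $a_t\in\AA_t$ and observes $y_t=r^t_{a_t}+\eta_t$, where $r^t_a=\langle\theta^*,\phi^t_a\rangle$.

\begin{assumption}\label{as1}
$\|\theta^*\|_2\le1$, $\|\phi^t_a\|_2\le1$ and $r^t_a\in[0,1]$, for all $t$ and $a\in\AA_t$.
\end{assumption}

We consider three models, of which the first is our main one.
\begin{itemize}
\item[(G)] The contexts are arbitrary and fixed in advance. The noise is i.i.d.\ $\NN(0,1)$.
\item[(S)] The contexts are as in (G). The noise is drawn afresh from an unknown centered $1$-sub-Gaussian law, which may depend on the round and the action.
\item[(I)] The contexts are i.i.d.\ from an unknown law. The noise is as in (S), but its law depends only on the context and the action.
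\end{itemize}
An {\em instance} consists of $\theta^*$, the contexts (or their law), and the noise laws. The agent's cumulative reward and regret are
\[
G_t=\sum_{s=1}^t r^s_{a_s},\qquad R_t=\sum_{s=1}^t\max_{a\in\AA_s}r^s_a-G_t .
\]

\subsection{Conservative Linear Bandit with a Learning Baseline}

The {\em baseline} is any algorithm, possibly randomized, that repeatedly receives a context, outputs an action, and receives a reward. In its {\em solo run}, it handles every round of the instance and sees the true rewards. We write $b^\circ_t$, $G^\circ_t$ and $R^\circ_t$ for its actions, cumulative reward and regret in that run. The agent does not see the solo run and is not told any mean rewards. It may run the baseline on inputs of its choice.

\begin{assumption}\label{as2}
For a known $r_l>0$, we have $r^t_{b^\circ_t}\ge r_l$ almost surely, for all $t$.
\end{assumption}

\begin{definition}[Counterfactual Performance Constraint]
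Fix $\alpha\in(0,1)$. An agent is {\em mean-safe} if, on every instance satisfying Assumptions~\ref{as1} and~\ref{as2},
\[
\E G_t\ge(1-\alpha)\,\E G^\circ_t\qquad\text{for all }t .
\]
It is {\em $\delta$-safe} if, on every such instance, the sequences $(G_t)$ and $(G^\circ_t)$ can be coupled so that
\[
\P\big[G_t\ge(1-\alpha)G^\circ_t\ \text{ for all }t\big]\ge1-\delta .
\]
\end{definition}

Throughout, $\epsilon=\alpha r_l$. Since $\alpha G^\circ_t\ge\epsilon t$, it suffices to establish $R_t\le R^\circ_t+\epsilon t$, in expectation or under a coupling.

\paragraph{Remark 1.} If the baseline is a fixed deterministic policy and the contexts are fixed, then $G_t^\circ$ is deterministic and $\delta$-safety is exactly the requirement of~\cite{kaz}. In general, $\delta$-safety transfers every revenue guarantee of the baseline to the agent. If the solo run stays above a curve $g(t)$ with probability $1-\delta'$, the agent stays above $(1-\alpha)g(t)$ with probability at least $1-\delta'-\delta$.

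\section{A Conservative Algorithm for Learning Baselines}\label{sec:alg}

This section concerns model (G). Algorithm~\ref{alg} shows SLUCB. During a trial of at most $N$ rounds, it mostly follows the baseline. Occasionally it {\em probes}: it plays the optimistic action and reports a synthetic reward to the baseline, which is not told that anything has happened. The probes let SLUCB certify a lower-bound $D_t$ on the baseline's regret. The probability $q_t$ of having handed control to LUCB grows linearly in $D_t$ and in $t$. The first of these terms is paid for by the regret that a takeover avoids. The second cancels the distortion caused by the synthetic rewards.

\begin{algorithm}[t]
\caption{SLUCB}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\epsilon$, $\delta\in(0,1]$, and the baseline
\STATE {\bf Initialize:} $D_0=0$, parameters as in~\eqref{par}, and $U$ uniform on $(0,1)$
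\FOR{$t=1,\dots,N$}
\STATE Pass $x_t$ to the baseline and receive $b_t$
\STATE Find $a'_t\in\arg\max_{a\in\AA_t}\ \widehat r_t(a)+w_t(a)$
\STATE Let $\widehat\Delta_t$ be $\widehat r_t(a'_t)-w_t(a'_t)-\widehat r_t(b_t)-w_t(b_t)$, clipped to $[0,1]$
\STATE Set $D_t=D_{t-1}+\widehat\Delta_t$ and $q_t=\min\{1,\gamma_t+D_t/M\}$
\STATE {\bf if} $q_t\ge U$ {\bf then} leave the loop without playing round $t$
\STATE Set $p_t=(pt/N)\,\1\{w_t(b_t)\le1/(4\sqrt L)\}$ and draw $Z_t\sim\mathrm{Bernoulli}(p_t)$
\IF{$Z_t=1$}
\STATE Play $a_t=a'_t$ and observe $y_t$
\STATE Report $\widetilde y_t=\widehat r_t(b_t)+\eta'_t$ to the baseline, with a fresh $\eta'_t\sim\NN(0,1)$
\ELSE
\STATE Play $a_t=b_t$, observe $y_t$, and report $\widetilde y_t=y_t$ to the baseline
\ENDIF
\ENDFOR
\STATE Run a fresh copy of LUCB on all remaining rounds
\end{algorithmic}
\end{algorithm}

\subsection{Confidence Sets and Parameters}

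All estimates use real rewards only. With $\phi_s=\phi^s_{a_s}$, let
\[
V_t=I+\sum_{s<t}\phi_s\phi_s^\top,\qquad\widehat\theta_t=V_t^{-1}\sum_{s<t}\phi_sy_s,\qquad\widehat r_t(a)=\langle\widehat\theta_t,\phi^t_a\rangle .
\]
We use the following form of Theorem~2 and Lemmas~10 and~11 of~\cite{aps}.

\begin{proposition}\label{conf}
In each of the three models, for any rule of selecting actions and any $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\|\widehat\theta_t-\theta^*\|_{V_t}\le1+\sqrt{2\log(1/\delta')+d\log t}\qquad\text{for all }t.
\]
Moreover, $\sum_{s\le t}\|\phi_s\|^2_{V_s^{-1}}\le2d\log(t+1)$ always holds.
\end{proposition}

For absolute constants $c_1,c_2$ fixed below, set
\begin{equation}\label{par}
L=c_1\log\frac{ed}{\epsilon\delta},\quad N=\Big\lceil\frac{c_2d^2L^2}{\epsilon^2}\Big\rceil,\quad M=\frac{\epsilon NL}{\delta},\quad p=\frac{\delta}{600\sqrt{dL^3}},\quad\gamma_t=\frac{\delta t}{8N},
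\end{equation}
and $w_t(a)=3\sqrt{dL}\,\|\phi^t_a\|_{V_t^{-1}}$. We also write $u=\epsilon/8$, $\zeta=\epsilon\delta/16$ and $\Gamma=18d^2L^2$.

At its $s$-th round, the fresh copy of LUCB uses the radius of Proposition~\ref{conf} with $\delta'=e^{-L}/(2s^2)$. These probabilities sum to less than $e^{-L}$. By optimism and the Cauchy--Schwarz inequality, its regret in its first $n$ rounds is at most
\[
\rho(n)=c_0\,d\sqrt n\,(L+\log n),
\]
where $c_0$ is absolute. This holds in expectation, and also for all $n$ simultaneously with probability at least $1-e^{-L}$. We choose $c_2$, and then $c_1$, large enough that
\begin{equation}\label{choice}
8Ne^{-L}\le\zeta,\qquad2\sqrt\Gamma\le u\sqrt N,\qquad\rho(n)\le u\max\{\sqrt{Nn},\,n\}\quad\text{for all }n.
\end{equation}
The first inequality gives $L\ge1+\log(N+1)$. For $n>N$, the last one holds because $\rho(n)/n$ decreases.

Let $\tau\le N+1$ be the first round played by LUCB. The {\em trial run} is the execution of all $N$ iterations of the loop with the exit test removed. It is independent of $U$, and SLUCB coincides with it before $\tau$. We take the noise seen by LUCB to be independent of both. Then
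\begin{equation}\label{tau}
\P[\tau\le t\mid\text{trial run}]=q_t\qquad(t\le N).
\end{equation}
In the rest of this section, $R_t$ is the regret of SLUCB, while $a_t,b_t,w_t$ and the other variables of the loop refer to the trial run.

Let $\Delta_t=\max_ar^t_a-r^t_{b_t}$. Let $\EE$ be the event that $|\widehat r_t(a)-r^t_a|\le w_t(a)$ for all $t\le N$ and $a\in\AA_t$. Proposition~\ref{conf} gives $\P[\EE^c]\le e^{-L}$ and $\sum_{t\le N}w_t(a_t)^2\le\Gamma$. On $\EE$, optimism gives
\begin{equation}\label{gap}
\widehat\Delta_t\le\Delta_t\le\widehat\Delta_t+2w_t(a'_t)+2w_t(b_t).
\end{equation}
Let $K_t=\sum_{s\le t}Z_s$, and let $\Pi_t$ be the total regret of the probes up to $t$. On $\EE$, a probe at round $s$ has regret at most $2w_s(a_s)$. Since $\E K_t\le t^2/N$, we obtain
\begin{equation}\label{probe}
\Pi_t\le2\sqrt{\Gamma K_t}\le u\sqrt{NK_t}\ \text{ on }\EE,\qquad\quad\E\Pi_t\le(u+\zeta)t .
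\end{equation}

\subsection{Effect of the Synthetic Rewards}

The baseline may react arbitrarily to a single altered reward, so we compare the laws of its entire input. Let $e_t=\widehat r_t(b_t)-r^t_{b_t}$ and $v_t=\min\{e_t^2,1\}$. The confidence widths would bound $\sum_tv_t$ by $\widetilde O(d^2)$. We need the following sharper estimate, proved in Appendix~\ref{appA}.

\begin{lemma}\label{pred}
With probability at least $1-(4N+2)e^{-L}$, we have $|\eta_t|,|\eta'_t|\le\sqrt{2L}$ for all $t\le N$, and $\sum_{t\le N}v_t\le144\,dL^2$.
\end{lemma}

\begin{proposition}\label{sim}
For every baseline, every $t\le N$, and every measurable $f$ with values in $[0,1]$,
\[
(1-\gamma_t)\,\E f(b_1,\dots,b_t)\le\E f(b^\circ_1,\dots,b^\circ_t)+\zeta .
\]
\end{proposition}

\begin{proof}
Represent the baseline's randomness by a seed drawn at the start. Let $\FF_s$ contain the seed and everything that precedes the coin $Z_s$. Write $r_s=r^s_{b_s}$, let $\varphi$ be the standard normal density, and put
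\[
X_s(y)=\exp\big(e_s(y-r_s)-e_s^2/2\big)-1 .
\]
Given $\FF_s$, the report $\widetilde y_s$ has density $(1+p_sX_s(y))\,\varphi(y-r_s)$. Abbreviate $X_s=X_s(\widetilde y_s)$, and let $\Lambda_t=\prod_{s\le t}(1+p_sX_s)$.

If $h$ is a bounded function of the seed and $\widetilde y_1,\dots,\widetilde y_s$, then $\E[h/(1+p_sX_s)\mid\FF_s]$ is the integral of $h$ in its last argument against $\varphi(y-r_s)$. This is a function of the seed and $\widetilde y_1,\dots,\widetilde y_{s-1}$ only, and it performs one step of the solo run. Backward induction gives $\E[f(b_{1:t})/\Lambda_t]=\E f(b^\circ_{1:t})$. Hence
\[
\E f(b_{1:t})\le e^{\gamma_t}\,\E f(b^\circ_{1:t})+\P[\log\Lambda_t>\gamma_t].
\]
Since $(1-\gamma_t)e^{\gamma_t}\le1$, it remains to bound the last probability by $\zeta$.

When $|e_s|\le1/2$, Gaussian integration gives
\begin{align*}
\E[X_s\mid\FF_s]&=p_s(e^{v_s}-1)\le2p_sv_s,\\
\E[X_s^2\mid\FF_s]&=(1-p_s)(e^{v_s}-1)+p_s(e^{3v_s}-2e^{v_s}+1)\le3v_s .
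\end{align*}
Let $\bar p=pt/N$ and $\lambda=1/(12\sqrt{dL})$, so that $p_s\le\bar p\le\lambda\le1$ for $s\le t$. Define
\[
Y_s=\lambda\,(p_s/\bar p)\min\{X_s,1\}\,\1\{|e_s|\le1/2\}.
\]
As $e^y\le1+y+y^2$ for $y\le1$, we have $\E[e^{Y_s}\mid\FF_s]\le e^{5\lambda^2v_s}$. Thus $\sum_{s\le t}Y_s\le5\lambda^2\sum_{s\le t}v_s+L$ with probability at least $1-e^{-L}$.

Intersect this event with $\EE$ and the event of Lemma~\ref{pred}. The intersection fails with probability at most $(4N+4)e^{-L}\le\zeta$, and on it $\sum_{s\le t}Y_s\le6L$. On it, moreover, every round with $p_s>0$ has $|e_s|\le1/(4\sqrt L)$, and so
\[
\log(1+X_s)\le|e_s|\sqrt{2L}+e_s^2/2<\log2 .
\]
Neither truncation in $Y_s$ is therefore active in such a round, and
\[
\log\Lambda_t\le\sum_{s\le t}p_sX_s=\frac{\bar p}{\lambda}\sum_{s\le t}Y_s\le72\,\bar p\sqrt{dL^3}\le\gamma_t.\qedhere
\]
\end{proof}

\subsection{Safety and Regret Analysis of SLUCB}

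We prove the two safety properties first, and then bound the regret.

\begin{proposition}\label{mean}
$\E R_t\le\E R^\circ_t+\epsilon t$ for all $t$.
\end{proposition}

\begin{proof}
Let $t\le N$. By~\eqref{tau},
\[
\E R_t\le\E\Big[\sum_{s\le t}(1-q_s)\Delta_s+\Pi_t+q_t\rho(t)\Big].
\]
Put $z_s=\min\{1,D_s/M\}$. Since $\gamma_s\le1/2$, we have $\gamma_s+z_s/2\le q_s\le\gamma_s+z_s$. By~\eqref{gap}, $\Delta_s\ge\widehat\Delta_s-\1_{\EE^c}$. Therefore
\begin{equation}\label{four}
\E R_t\le\sum_{s\le t}(1-\gamma_s)\E\Delta_s+\E\Pi_t+\gamma_t\rho(t)+\E\Big[z_t\rho(t)-\frac12\sum_{s\le t}z_s\widehat\Delta_s\Big]+\zeta t .
\end{equation}
The first term is at most $\E R^\circ_t+\zeta t$ by Proposition~\ref{sim}. The second is at most $(u+\zeta)t$ by~\eqref{probe}. The third is at most $(t/N)u\sqrt{Nt}\le ut$. For the fourth, note that
\[
\sum_{s\le t}z_s\widehat\Delta_s\ge M\sum_{s\le t}z_s(z_s-z_{s-1})\ge Mz_t^2/2 .
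\]
The expression in brackets is thus at most
\[
z_t\rho(t)-Mz_t^2/4\le\rho(t)^2/M\le u^2Nt/M\le ut .
\]
In total, $\E R_t\le\E R^\circ_t+3(u+\zeta)t\le\E R^\circ_t+\epsilon t$.

For $t>N$, we have
\[
\E R_t\le\sum_{s\le N}(1-\gamma_s)\E\Delta_s+\E\Pi_N+\rho(t)\le\E R^\circ_N+2(u+\zeta)t,
\]
and $R^\circ_N\le R^\circ_t$.
\end{proof}

\begin{proposition}\label{path}
There is a coupling under which, with probability at least $1-\delta$, $R_t\le R^\circ_t+\epsilon t$ for all $t$.
\end{proposition}

\begin{proof}
Call a round $s\le N$ {\em premature} if, for some $t\in[s,N]$,
\[
u\sqrt{N(t-s+1)}>ut+\sum_{j=s}^t\widehat\Delta_j .
\]
This property depends only on the trial run. Take the first premature round $s_1$ with a witness $t_1$, then the first premature round $s_2>t_1$ with a witness $t_2$, and so on. The disjoint intervals $[s_i,t_i]$ cover all premature rounds. If $\ell_i=t_i-s_i+1$, then
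\[
\sum_{j=s_i}^{t_i}\widehat\Delta_j<u\big(\sqrt{N\ell_i}-t_i\big)\le\frac{uN\ell_i}{4t_i}\le\frac{uN}4\sum_{j=s_i}^{t_i}\frac1j .
\]
So the sum of $\widehat\Delta_s$ over premature rounds is at most $uNL/4=\delta M/32$. By~\eqref{tau}, $\tau$ is premature with probability at most $\gamma_N+\delta/32$.

Next, $K_t/t^2\le\sum_{s\le N}Z_s/s^2$, and the right side has mean at most $pL/N$. Hence $K_t\le t^2/N$ for all $t\le N$, except with probability $pL\le\delta/600$.

By Proposition~\ref{sim}, the laws of $b_{1:N}$ and $b^\circ_{1:N}$ are within $\gamma_N+\zeta$ in total variation. Couple them maximally, and generate the rest of each process from its conditional law. Suppose that the two sequences agree, $\tau$ is not premature, the bound on $K_t$ holds, $\EE$ holds, and LUCB obeys $\rho$. The probability that one of these fails is at most
\[
2\gamma_N+\zeta+\delta/32+\delta/600+2e^{-L}<\delta .
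\]
By~\eqref{probe}, $\Pi_t\le ut$ for $t\le N$. If $t<\tau$, then $R_t\le R_t^\circ+ut$. If $\tau\le t\le N$, then by~\eqref{choice} and~\eqref{gap},
\[
R_t\le\sum_{s<\tau}\Delta_s+ut+u\sqrt{N(t-\tau+1)}\le\sum_{s\le t}\Delta_s+2ut=R^\circ_t+2ut .
\]
If $t>N$, then $R_t\le R^\circ_N+uN+\rho(t)\le R^\circ_t+2ut$.
\end{proof}

We can now state the main guarantee.

\begin{theorem}\label{upper}
In model (G), for every baseline and every $\delta\in(0,1]$, SLUCB is both mean-safe and $\delta$-safe. For an absolute constant $C$ and all $T$,
\[
\E R_T\le\rho(T)+C\min\Big\{\frac{d^2L^{13/4}}{\epsilon}\Big(\frac{d^{1/4}}{\sqrt\delta}+\frac1\delta\Big),\ \frac{d^2L^2}{\epsilon^2}\Big\}.
\]
In particular, with $\delta=1$ it is mean-safe and $\E R_T=\widetilde O(d\sqrt T+d^{9/4}/\epsilon)$.
\end{theorem}

\begin{proof}
Safety follows from Propositions~\ref{mean} and~\ref{path}. The second bound in the minimum holds because $\tau\le N+1$.

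For the first, call round $s$ {\em open} if $p_s>0$. On open rounds we use~\eqref{gap}. On the others, $\Delta_s\le1\le16L\,w_s(b_s)^2$. Since $p_s\le1/2$ and $\sum_sw_s(a_s)^2\le\Gamma$,
\[
\E\sum_{s\le N}w_s(b_s)^2\le2\Gamma,\qquad\E\sum_{s\le N}p_sw_s(a'_s)^2\le\Gamma .
\]
As $\sum_{s\text{ open}}1/p_s\le NL/p$, Cauchy--Schwarz gives
\[
\E\sum_{s\text{ open}}w_s(a'_s)\le\sqrt{\Gamma NL/p},\qquad\E\sum_{s\le N}w_s(b_s)\le\sqrt{2\Gamma N}.
\]
Finally, $D_{\tau-1}<M$ by the exit rule. Adding the probes and the contribution of $\EE^c$,
\begin{equation}\label{reg}
\E R_T\le\rho(T)+M+2\sqrt{\Gamma NL/p}+2\sqrt{2\Gamma N}+32L\Gamma+(u+2\zeta)N .
\end{equation}
Substituting~\eqref{par} completes the proof.
\end{proof}

\paragraph{Remark 2.} The price does not depend on $T$. SLUCB runs one copy of the baseline, never rewinds it, and otherwise has the computational cost of LUCB. The baseline needs no regret bound and no stability. It may, for example, be Bayes-optimal for a prior that the company only partly trusts. SLUCB then keeps a $(1-\alpha)$ fraction of its reward when the prior is right, and obeys Theorem~\ref{upper} however wrong the prior is.

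\section{Other Models of Contexts and Noise}\label{sec:other}

With i.i.d.\ contexts, the baseline can be paused during a probe, as is common when combining stochastic bandit algorithms (e.g.,~\cite{cut}). Let SLUCB2 be the following variant of SLUCB with $\delta=1$. It sets $p_t=t/(2N)$ and draws $Z_t$ at the start of the round. If $Z_t=1$, it does not contact the baseline at all, and sets $\widehat\Delta_t=0$.

With arbitrary contexts and unknown noise laws, neither pausing nor synthesis is available. In that case we use the idea of BudgetFirst~\cite{wu} and simply wait.

\begin{theorem}\label{other}
For every baseline, the following hold.
\begin{itemize}
\item[(i)] In model (I), SLUCB2 is mean-safe and $\E R_T\le\rho(T)+O(d^2L^3/\epsilon)$.
\item[(ii)] In model (S), following the baseline for $N$ rounds and then running LUCB is mean-safe and $\delta$-safe, and $\E R_T\le\rho(T)+O(d^2L^2/\epsilon^2)$.
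\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\Delta_t=0$ on probes. The coins are independent of the contexts and the noise. Given the coins, the baseline therefore performs a solo run on the remaining rounds, so $\sum_{s\le t}\E\Delta_s\le\E R^\circ_t$. This replaces the only use of Proposition~\ref{sim} in the proof of Proposition~\ref{mean}. The derivation of~\eqref{reg} applies with $p=1/2$, with all rounds open, and with~\eqref{gap} and the sum of $w_s(b_s)$ restricted to rounds with $Z_s=0$.

(ii) Couple the runs to be identical up to round $N$. For $t>N$, LUCB adds at most $\rho(t)\le ut$ to the regret, in expectation and with probability at least $1-e^{-L}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The next theorem shows that each price in Table~\ref{tab} is necessary. It applies even to agents that know the baseline's code and have unlimited computation.

\begin{theorem}\label{lower}
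There are absolute constants $c,\alpha_0,d_0>0$ with the following property. Let $d\ge d_0$, $\alpha\le\alpha_0$, $r_l\le1/8$ and $0<\delta\le1/20$. In each case below there are a baseline and a horizon $n\le d^2/\epsilon^2$ such that every agent of the stated kind has $\P[R_n\ge cP]\ge1/10$ on some instance satisfying Assumptions~\ref{as1} and~\ref{as2}.
\begin{itemize}
\item[(a)] Model (G), mean-safe: $\displaystyle P=\frac{d^2}{\epsilon}\min\Big\{d^{1/4},\frac1\alpha\Big\}$.
\item[(b)] Model (G), $\delta$-safe: $\displaystyle P=\frac{d^2}{\epsilon\sqrt{\log d}}\min\Big\{\frac{d^{1/4}}{\sqrt\delta},\sqrt d,\frac1\alpha\Big\}$.
\item[(c)] Model (S), mean-safe or $\delta$-safe: $P=d^2/\epsilon^2$.
\item[(d)] Model (I), mean-safe: $P=d^2/\epsilon$. Here $n\le\alpha d^2/\epsilon^2$.
\end{itemize}
\end{theorem}

At these horizons $d\sqrt n\le d^2/\epsilon$, and in case (d), $d\sqrt n\le\sqrt\alpha\,d^2/\epsilon$. The unconstrained regret therefore does not account for these bounds.

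The proof is in Appendices~\ref{appB} and~\ref{appC}. For (a), the idea is as follows. The baseline spends $n\asymp d^2/\epsilon^2$ rounds collecting data and then decodes one bit from a random code whose size is just below capacity. The bit tells it whether to make a costly but profitable investment. The stakes are so high that a safe agent must be able to decode the bit too. This becomes impossible once it has diverted more than $k\asymp n/\sqrt d$ rounds. With only $k$ diverted rounds, however, it cannot detect an action that is better by $d/\sqrt k$. Missing that action costs $nd/\sqrt k\asymp d^{9/4}/\epsilon$.

\paragraph{Remark 3.} Part (b) shows that the price grows polynomially in $1/\delta$ over the range of Table~\ref{tab}, whereas for a frozen baseline the dependence is polylogarithmic~\cite{kaz}. Part (c) shows that the sub-Gaussian assumption alone is too weak for a price linear in $1/\epsilon$. Under that assumption, waiting is optimal up to logarithms.

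\section{Conclusion}

We studied conservative contextual linear bandits in which the benchmark is what an arbitrary learning baseline would have earned alone. Under Gaussian noise, any such baseline can be given near-minimax regret while keeping a $(1-\alpha)$ fraction of its expected reward at all times. The optimal additive price is $d^{9/4}/\epsilon$, up to logarithms. It falls to $d^2/\epsilon$ when the baseline can be paused, and rises to $d^2/\epsilon^2$ when its feedback cannot be imitated.

We have not determined the price of $\delta$-safety in model (G) for $\delta<d^{-1/2}$, or in model (I). We also made no attempt to optimize logarithms or constants, and the constants in the lower-bounds are far from practical.

\appendix

\section{Proof of Lemma~\ref{pred}}\label{appA}

The bound on the $2N$ noise variables fails with probability at most $4Ne^{-L}$. Let $h_t=\|\phi_t\|^2_{V_t^{-1}}\le1$ and $\bar e_t=\langle\theta^*-\widehat\theta_t,\phi_t\rangle$. All sums below run over $t\le N$. We use the standard ridge regression identity
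\[
\sum_t\frac{(\bar e_t+\eta_t)^2}{1+h_t}=\min_\theta\Big\{\|\theta\|_2^2+\sum_t(y_t-\langle\theta,\phi_t\rangle)^2\Big\}.
\]
It holds because the objective before round $t$ equals its minimum plus $\|\theta-\widehat\theta_t\|_{V_t}^2$, so adding the $t$-th square raises the minimum by the $t$-th summand on the left. Evaluating the right side at $\theta^*$ and rearranging,
\[
\sum_t\frac{\bar e_t^2}{1+h_t}\le1+\sum_t\frac{h_t\eta_t^2}{1+h_t}-2\sum_t\frac{\bar e_t\eta_t}{1+h_t}.
\]
By the Gaussian exponential martingale with parameter $1/4$, the last term (with its sign) is at most $\frac12\sum_t\bar e_t^2/(1+h_t)^2+4L$, except with probability $e^{-L}$. Also,
\[
\sum_t\frac{h_t}{1+h_t}\le\sum_t\log(1+h_t)=\log\det V_{N+1}\le dL .
\]
On these events, $\sum_t\bar e_t^2\le4(1+2dL^2+4L)\le28dL^2$.

When $Z_t=0$ we have $\bar e_t=-e_t$, so $(1-Z_t)v_t\le\bar e_t^2$. Since $p_t\le1/2$ and $v_t\le1$, we have $\E[e^{-(1-Z_t)v_t}\mid\FF_t]\le e^{-v_t/4}$. Except with a further probability $e^{-L}$, it follows that
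\[
\sum_tv_t\le4\sum_t(1-Z_t)v_t+4L\le116\,dL^2 .\tag*{$\square$}
\]

\section{Technical Details Used in the Proof of Theorem~\ref{lower}}\label{appB}

Apart from that of Section~\ref{sec:form}, the notation of the last two appendices is local. Let $m=\lfloor(d-1)/3\rfloor$, $r=r_l$ and $\nu=\NN(0,I_m)$. Asymptotic notation refers to $m\to\infty$ and is uniform in everything else. We take $m$ sufficiently large throughout.

We use parameters $\theta^*=\big(\frac12,\frac{g_1}{4\sqrt m},\frac{g_2}{4\sqrt m},\frac{g_3}{4\sqrt m}\big)$, padded with zeros, where $g_j\in\R^m$. We describe actions by their means $\mu+\langle g_j,z\rangle$. The corresponding feature has $2\mu$ in the first coordinate and $4\sqrt m\,z$ in block $j$. If
\begin{equation}\label{valid}
\|g_j\|_2\le2\sqrt m\ \text{ for all } j,\qquad\mu\in[3r/2,2r],\qquad\sqrt m\,\|z\|_2\le r/4,
\end{equation}
then all means lie in $[r,3r]$, and Assumptions~\ref{as1} and~\ref{as2} hold.

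\subsection{Adaptive Gaussian Experiments}

An {\em experiment} on $g\in\R^m$ selects a bounded number of vectors $z_t$, adaptively and with external randomness, and observes $\langle g,z_t\rangle+\NN(0,1)$. Let $P_g$ be the law of its transcript $\omega$, and let $\bar P=\int P_g\,d\nu(g)$. Define
\[
\imath(g,\omega)=\log\frac{dP_g}{d\bar P}(\omega),\qquad V=I+\sum_tz_tz_t^\top,\qquad J=\frac12\log\det V\le\frac12\sum_t\|z_t\|_2^2 .
\]
Under $g\sim\nu$, the posterior is $\NN(\widehat g,V^{-1})$, also for adaptive designs. By Bayes' rule,
\[
\imath=J+\xi,\qquad\xi=\tfrac12\|g\|_2^2-\tfrac12\|g-\widehat g\|_V^2 .
\]
Both squared norms have the $\chi^2_m$ law. The usual $\chi^2$ tail bound therefore gives
\begin{equation}\label{xi}
\E\xi=0,\qquad\E\xi^2\le2m,\qquad\P[|\xi|>x\sqrt m]\le4e^{-x^2/8}\quad(0<x<\sqrt m).
\end{equation}

For a list $S$ of points, let $\nu_S$ be the uniform law on it, and $P_S=\int P_g\,d\nu_S(g)$. We need a soft covering bound that holds even if the experiment is designed with knowledge of $S$.

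\begin{lemma}\label{cover}
Let $S$ consist of $\ell$ independent draws from $\nu$, where $2\le\ell\le e^m$. With probability at least $1-e^{-m}$, for all experiments and all $h\in\R$,
\[
\mathrm{TV}(\bar P,P_S)\le\P[\imath>h]+O\big(m^{3/2}\sqrt{e^h/\ell}\big),
\]
where the probability on the right is under $g\sim\nu$ and $\omega\sim P_g$.
\end{lemma}

\begin{proof}
The sets $A=\{g:Q(g)>0\}$, with $Q$ a polynomial of degree at most two, form a class of VC dimension at most $(m+1)^2$. The relative deviation inequality~\cite{ast}, combined with Sauer's lemma, states that
\[
\P\big[\exists A:\ \nu(A)-\nu_S(A)>b\sqrt{\nu(A)}\big]\le4(2\ell+1)^{(m+1)^2}e^{-\ell b^2/4}.
\]
This is at most $e^{-m}$ for some $b=O(m^{3/2}/\sqrt\ell)$. Suppose that no such $A$ exists. Fix an experiment and a transcript, and let $f(g)=e^{\imath(g,\omega)}$. The sets $\{f>v\}$ belong to the class, and $\int f\,d\nu=1$. By Cauchy--Schwarz, $\int_0^{e^h}\sqrt{\nu(f>v)}\,dv\le e^{h/2}$. Hence
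\[
\frac{dP_S}{d\bar P}(\omega)\ge\int_0^{e^h}\nu_S(f>v)\,dv\ge\int\min\{f,e^h\}\,d\nu-be^{h/2}\ge1-\int_{f>e^h}f\,d\nu-be^{h/2}.
\]
Integrating $(1-dP_S/d\bar P)_+$ against $\bar P$ gives the claim.
\end{proof}

\subsection{An Improvement that Is Hard to Detect}

\begin{lemma}\label{needle}
For each $w\in(0,r/8]$, there are a finite set of {\em challenger} actions and two laws $\nu_-,\nu_+$ for $g_2$, all satisfying~\eqref{valid}, such that:
\begin{itemize}
\item[(i)] under $\nu_-$, every challenger has mean at most $2r-w/4$;
\item[(ii)] under $\nu_+$, some challenger has mean at least $2r+w/4$;
\item[(iii)] if a procedure learns about $g_2$ only from at most $m^2/(1000w^2)$ plays of challengers, its transcript laws under $\nu_-$ and $\nu_+$ are within $o(1)$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a list $S$ of $\lfloor e^{m/100}\rfloor$ points for which the conclusion of Lemma~\ref{cover} holds, and in which all but an $o(1)$ fraction of the points satisfy $3m/4\le\|z\|_2^2\le2m$. A random list has both properties with probability $1-o(1)$. Let $S'$ consist of the points in this range. Each $z\in S'$ gives a challenger with mean
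\[
2r-w/2+(w/m)\langle g_2,z\rangle .
\]
Let $\nu_+=\nu_{S'}$. The challenger $z=g_2$ gives (ii). Let $\nu_-$ be $\nu$ conditioned on $\|g_2\|_2\le2\sqrt m$ and $\max_{z\in S'}\langle g_2,z\rangle\le m/4$. This gives (i). The conditioning event fails with probability at most $o(1)+|S|e^{-m/64}=o(1)$.

Thus $\nu_-$ and $\nu_+$ are within $o(1)$ of $\nu$ and $\nu_S$, respectively. A procedure as in (iii) has $J\le m/1000$. Now apply Lemma~\ref{cover} with $h=m/200$, and use~\eqref{xi}.
\end{proof}

\subsection{A Decision that a Safe Agent Must Imitate}

Let $n$ be the largest multiple of $m$ for which $\kappa=m/\sqrt n$ is at least $10^9\epsilon$. For small enough $\alpha_0$,
\begin{equation}\label{n}
n=\Theta(d^2/\epsilon^2),\qquad10^9\epsilon\le\kappa\le2\cdot10^9\epsilon\le r/128 .
\end{equation}
Let $i(t)$ cycle through $1,\dots,m$. Consider three stages of $n$ rounds each, followed by rounds with a single action of mean $2r$. The noise after Stage~1 is $\NN(0,1)$.
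\begin{itemize}
\item {\em Stage 1} is specified later. It does not involve $g_3$, and the baseline plays a prescribed action with mean in $[r,3r]$ in each of its rounds.
\item {\em Stage 2} offers an idle action with mean $2r$, and a {\em research} action with mean $2r-\kappa/200+\sqrt{m/n}\,g_{3,i(t)}$.
\item {\em Stage 3} offers, for each $\|v\|_2\le1$, an action with mean $2r+\frac1{20}\sqrt{m/n}\,\langle g_3,v\rangle$.
\end{itemize}
At round $n+1$, the baseline decides whether to {\em invest}; call this event $\II^\circ$. If it invests, it plays research throughout Stage~2, averages the rewards to obtain $\widetilde g\sim\NN(g_3,I)$, and plays $v=\widetilde g/\|\widetilde g\|_2$ in Stage~3. Otherwise it idles and then plays $v=0$. Let $\II$ be the event that the agent plays research more than $n/400$ times.

We draw $g_3$ from $\nu$ conditioned on $\|g_3\|_2\le2\sqrt m$ and $\|g_3\|_\infty\le\sqrt m/400$. The conditioning changes probabilities by $e^{-\Omega(m)}$.

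\begin{lemma}\label{imit}
Fix everything except $g_3$, so that Assumption~\ref{as1} holds and the baseline's actions in Stage~1 are optimal. Then a mean-safe agent satisfies
\[
\P[\II^\circ]/4-0.09\le\P[\II]\le1200\,\P[\II^\circ]+0.002,
\]
and a $\delta$-safe agent satisfies $|\P[\II]-\P[\II^\circ]|\le\delta+1/m$.
\end{lemma}

\begin{proof}
Let $Y=n\kappa/20$. The number $G^\circ_n$ is deterministic. For $t\in\{2n,3n\}$, let $H_t=G_t-G_n^\circ-2r(t-n)$, and define $H^\circ_t$ likewise from $G^\circ_t$. The permitted loss satisfies $\alpha G^\circ_t\le9\epsilon n\le\sigma Y$, where $\sigma=2\cdot10^{-7}$.

Stage~1 contributes at most $0$ to $H_t$. Each research play costs between $Y/(20n)$ and $3Y/(20n)$. Therefore
\begin{equation}\label{two}
H_{2n}\le-\frac{Y}{8000}\1_{\II},\qquad H^\circ_{2n}\ge-\frac{3Y}{20}\1_{\II^\circ}.
\end{equation}
Stage~3 contributes $Y\langle g_3,\bar v\rangle/\sqrt m$, where $\bar v$ is the average action in that stage. In particular, $H_{3n}\le2Y$ and $H^\circ_{3n}\ge-3Y$ always hold.

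For an investing baseline, $\langle g_3,\widetilde g\rangle/m$ and $\|\widetilde g\|_2^2/m$ concentrate exponentially at $1$ and $2$. So $\langle g_3,\bar v\rangle\ge0.65\sqrt m$, except with probability $e^{-\Omega(m)}$.

View the agent's run as an experiment on $g_3\sim\nu$. On $\II^c$, it has $J\le m/400$. On $\{\imath\le m/200\}$, the joint law of $(g_3,\omega)$ is at most $e^{m/200}$ times the product of its marginals. Under that product, $\langle g_3,\bar v\rangle>\sqrt m/6$ has probability at most $e^{-m/72}$. Thus
\[
\P\big[\II^c,\ \langle g_3,\bar v\rangle>\sqrt m/6\big]\le\P[\xi>m/400]+e^{m/200-m/72}=e^{-\Omega(m)}.
\]
Except with probability $e^{-\Omega(m)}$, we therefore have
\begin{equation}\label{three}
H_{3n}\le Y/6+2Y\1_{\II},\qquad H^\circ_{3n}\ge(Y/2)\1_{\II^\circ}.
\end{equation}

Mean-safety, averaged over $g_3$, gives $\E H_t\ge\E H^\circ_t-\sigma Y$. With~\eqref{two}, this yields the upper-bound on $\P[\II]$. With~\eqref{three}, it yields the lower-bound.

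Similarly, $\delta$-safety gives $\P[H_t\le y]\le\P[H^\circ_t\le y+\sigma Y]+\delta$ for every $y$. Taking $(t,y)=(2n,-Y/8000)$ gives $\P[\II]\le\P[\II^\circ]+\delta$. Taking $(t,y)=(3n,Y/6)$ gives $1-\P[\II]\le1-\P[\II^\circ]+\delta+e^{-\Omega(m)}$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{appC}

In every part, $K$ denotes the number of challenger plays in the first $n$ rounds. In (a)--(c), $n$ and $\kappa$ are as in~\eqref{n}.

\paragraph{Construction for (a) and (b).} Set
\[
\varrho=\frac{68}{\sqrt m}\ \text{ in (a)},\qquad\varrho=\Big(\frac{56}m+\frac{32\delta}{\sqrt m}\Big)\log m\ \text{ in (b)},\qquad w=\min\Big\{\frac{\kappa}{\sqrt{1000\varrho}},\frac r8\Big\}.
\]
Then $\varrho=o(1)$, $w\ge16\kappa$ and $\varrho n\le m^2/(1000w^2)$.

Stage~1 offers the challengers of Lemma~\ref{needle} and a {\em survey} action with mean $2r+\sqrt{m/n}\,g_{1,i(t)}$. The baseline always surveys. If $\|g_1\|_2\le2\sqrt m$, the survey's mean is within $2\kappa\le w/8$ of $2r$. It is then optimal under $\nu_-$, and has gap at least $w/8$ under $\nu_+$.

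The baseline's survey is an experiment on $g_1$ with $V=2I$. Write $\omega^\circ$ for its transcript and $\imath^\circ=J^\circ+\xi^\circ$ for its information density, where $J^\circ=\frac m2\log2$. Let $W=\sqrt m\log m$. As side information, the context of round $n+1$ shows a number $h\in[J^\circ-W,J^\circ+W]$ and a list $S$ of $\lfloor e^h/m\rfloor$ points. The baseline invests if and only if
\[
\max_{z\in S}\imath^\circ(z,\omega^\circ)>h .
\]

Fix $h$. Draw the points of $S$ independently from $\nu$, draw $g_2\sim\nu_-$, and draw $g_3$ as in Lemma~\ref{imit}. Under $\P_0$, draw $g_1\sim\nu$ independently. Under $\P_1$, draw $g_1$ uniformly from $S$. In both cases $g_1$ has law $\nu$, so $\|g_1\|_2\le2\sqrt m$ except with probability $e^{-\Omega(m)}$. The conclusions of Lemma~\ref{imit} can thus be averaged, and they hold under $\P_0$ and $\P_1$ up to $e^{-\Omega(m)}$.

Since $\int e^{\imath^\circ(z,\omega^\circ)}d\nu(z)=1$, Markov's inequality and a union bound give the first of
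\begin{equation}\label{base}
\P_0[\II^\circ]\le1/m,\qquad\P_1[\II^\circ]\ge\P[\imath^\circ>h].
\end{equation}
The second holds because $g_1\in S$.

Given $S$, the agent's run is also an experiment on $g_1$, with $g_2$ and $g_3$ as external randomness. Its information density $\imath$ depends only on $g_1$ and Stage~1. Under $\P_0$, the law of $(\imath,J,K)$ therefore does not depend on $(h,S)$. If the agent skips $k_i$ surveys of coordinate $i$, then $V_{ii}=2-k_im/n$. Hence
\begin{equation}\label{def}
\imath=J^\circ-F+\xi,\qquad F=-\frac12\sum_i\log\Big(1-\frac{k_im}{2n}\Big)\ge\frac{Km}{4n}.
\end{equation}
Lemma~\ref{cover}, with threshold $h-6\log m$, gives
\begin{equation}\label{agent}
\P_1[\II]-\P_0[\II]\le\P_0[\imath>h-6\log m]+O(1/m).
\end{equation}
We claim that in both (a) and (b),
\begin{equation}\label{few}
\P_0[K\le\varrho n]\ge1/8 .
\end{equation}

\paragraph{Proof of~\eqref{few} in (a).} Take $h=J^\circ-8\sqrt m$. By~\eqref{xi} and~\eqref{base}, $\P_1[\II^\circ]\ge0.998$. Lemma~\ref{imit} gives $\P_1[\II]-\P_0[\II]\ge0.157-o(1)$. By~\eqref{agent}, $\P_0[\xi-F>-9\sqrt m]\ge0.157-o(1)$. Since $\P_0[\xi>8\sqrt m]\le0.002$, we get $\P_0[F\le17\sqrt m]\ge1/8$. Now~\eqref{def} gives~\eqref{few}.

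\paragraph{Proof of~\eqref{few} in (b).} Lemma~\ref{imit}, \eqref{base} and~\eqref{agent} give, for every $x=h-J^\circ\in[-W,W]$,
\[
\P[\xi^\circ>x]\le\P_0[\xi-F+6\log m>x]+2\delta+O(1/m).
\]
Let $\psi$ denote clipping to $[-W,W]$. Integrating over $x$, and using that $\psi$ is $1$-Lipschitz,
\[
\E\psi(\xi^\circ)\le\E_0\psi(\xi-F)+6\log m+4W\delta+o(1).
\]
By~\eqref{xi}, $|\xi|$ and $|\xi^\circ|$ exceed $W/2$ with probability $o(m^{-2})$. Both have mean zero and second moment at most $2m$. In particular, $\E\psi(\xi^\circ)=o(1)$. When $|\xi|\le W/2$, we have $\psi(\xi-F)\le\xi-\min\{F,W/2\}$. It follows that
\[
\E_0\min\{F,W/2\}\le F_0:=7\log m+4W\delta .
\]
As $\delta\le1/20$, we have $2F_0<W/2$. Markov's inequality gives $\P_0[F\le2F_0]\ge1/2$. On this event, $K\le8F_0n/m=\varrho n$ by~\eqref{def}.

\paragraph{Completion of (a) and (b).} The event $\{K\le\varrho n\}$ is determined by Stage~1, stopped just before the number of challenger plays would exceed $\varrho n$. By Lemma~\ref{needle}(iii), its probability changes by $o(1)$ when $\nu_-$ is replaced by $\nu_+$. So there are $g_1$ with $\|g_1\|_2\le2\sqrt m$ and $g_2$ in the support of $\nu_+$ for which it has probability at least $1/10$. Complete the instance with $g_3=0$ and any $(h,S)$. On this event,
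\[
R_n\ge(1-\varrho)\frac{nw}8=\Omega\Big(\frac{d^2}{\epsilon}\min\Big\{\frac1{\sqrt\varrho},\frac1\alpha\Big\}\Big).
\]
Substituting the two values of $\varrho$ proves (a) and (b).

\paragraph{Proof of (c).} Stage~1 now has two actions. The baseline's action has mean $2r$ and noise uniform on $\{-\sigma_t,\sigma_t\}$, where $\sigma_t\in\{1/2,1\}$. The challenger has Gaussian noise, and its feature is the first unit vector of block~2. We set the corresponding coordinate of $\theta^*$ to $\mu\in\{r,1/2\}$, and the rest of blocks 1 and~2 to zero. The challenger then has mean $\mu$, and both assumptions hold.

The baseline reads each $\sigma_t$ from its reward, and invests if and only if $\#\{t\le n:\sigma_t=1\}$ is odd. Let $\mu=r$. Draw $(\sigma_t)$ uniformly among even sequences under $\P_0$, and among odd sequences under $\P_1$. For either kind of safety, Lemma~\ref{imit} gives $\P_1[\II]-\P_0[\II]\ge1/8$.

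Any $n-1$ of the $\sigma_t$ are independent and uniform under both laws. The two laws of the agent's transcript therefore coincide on $\{K\ge1\}$, and so $\P_1[K=0]\ge1/8$. This probability does not depend on $\mu$. With $\mu=1/2$, some fixed sequence $(\sigma_t)$ thus gives $R_n\ge n/4=\Omega(d^2/\epsilon^2)$ with probability at least $1/8$.

\paragraph{Proof of (d).} Use a single context and Gaussian noise. It offers a default action with mean $2r$, which the baseline always plays, and the challengers of Lemma~\ref{needle} with $w=r/8$. Let $k=m^2/(1000w^2)$ and $n=\lfloor kw/(16\epsilon)\rfloor$. For small $\alpha_0$, we have $2k\le n\le\alpha d^2/\epsilon^2$.

Under $\nu_-$, mean-safety gives $(w/4)\E K\le2\epsilon n$, so $\P[K\le k]\ge1/2$. By Lemma~\ref{needle}(iii), applied to the stopped run as above, this probability is at least $1/3$ under $\nu_+$, and hence for some fixed $g_2$ in its support. On this event, $R_n\ge nw/8=\Omega(d^2/\epsilon)$. \qed

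\end{document}
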